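\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\A{{\mathcal A}}
\def\H{{\mathcal H}}
\def\Ex{{\mathbb E}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}
\pagestyle{plain}
\title{Counting Popular Matchings by Size:\\ Zeros, a Normal Law, and the Role of Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The popular matchings of a house allocation instance can differ in size. We ask how their sizes are distributed. Preferences are one-sided and may contain ties, every house has capacity at most $c$, and at least one popular matching exists.

We prove that the polynomial counting popular matchings by size has no zeros in a sector of angle $\Omega(1/\sqrt c)$ around the positive real axis, whatever the number of agents and the length of their lists. Hence, if the size of a uniformly random popular matching has standard deviation $\sigma>0$, it is within Kolmogorov distance $O(\sqrt c/\sigma)$ of a normal law. Both bounds are tight up to constant factors. They come from an extension of the Heilmann--Lieb theorem to subgraphs of an arbitrary graph with degrees at most $c$ and log-concave degree weights.

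We then show that, for counting, large houses cannot be built out of ties and much smaller houses. For each $c\ge2$ we give an instance with strict lists and capacities at most $c$ for which any constant-to-one simulation that preserves the unmatched agents needs a house of capacity $\max\{2,\Omega(c)\}$.
\end{abstract}

\section{Introduction}

An instance $I$ of \textit{house allocation} has a set $\A$ of \textit{agents} and a set $\H$ of \textit{houses}. House $h$ has a \textit{capacity} $c(h)\ge1$, and every agent ranks a nonempty set of houses, possibly with ties. A \textit{matching} gives each agent at most one house from her list, and gives each house $h$ to at most $c(h)$ agents. Agents compare matchings by the houses they receive, and being unmatched is worst. A matching $M$ is \textit{popular} if, for every matching $M'$, at least as many agents prefer $M$ to $M'$ as prefer $M'$ to $M$. Throughout, we consider only instances that have a popular matching.

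We regard an unmatched agent $a$ as living in a private \textit{last-resort} house $l(a)$ of capacity one, and write $\H^+$ for $\H$ together with these houses. For $S\subseteq\H^+$, let $X_S(M)$ be the number of agents that $M$ places in $S$, and put
\[
P_{I,S}(t)=\sum_{M\text{ popular}}t^{X_S(M)}.
\]
Thus $P_{I,\H}$ counts popular matchings by size. We also view $X_S$ as a random variable, with $M$ a uniformly random popular matching. For a random variable $X$ with standard deviation $\sigma>0$, let
\[
\dist(X)=\sup_y\bigl|\Pr[X\le \Ex X+y\sigma]-\Phi(y)\bigr|,
\]
where $\Phi$ is the standard normal distribution function.

Popular matchings were characterized by Abraham et al.\ \cite{AIKM} for unit capacities and by Manlove and Sng \cite{MSng} for general capacities. With strict lists and unit capacities they can be counted in linear time \cite{MI}, while ties make counting \#P-hard \cite{Nasre}. Acharyya, Chakraborty and Jha \cite{ACJ} gave an FPRAS for ties and proved \#P-hardness for strict lists with capacities. The recent algorithms for common bases of two matroids \cite{OAI,CL} yield an FPRAS in the capacitated case too.

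Our motivation is a contrast with stable matchings. Under strict preferences, all stable matchings of an instance have the same size \cite{GS}. Popular matchings do not, so an authority that draws one by lottery houses a random number of people. We ask which distributions this number can have, and whether capacities produce distributions that ties cannot. We know of no earlier work on these questions. We now describe our results for each variant of the problem.

\medskip\noindent
\textbf{House Allocation problem with Ties (HAT)}
Here all capacities are one. In Section~\ref{sec:HAT} we observe that $P_{I,S}$ has only real zeros. This is a short consequence of the theorem of Heilmann and Lieb \cite{HL}, which is also the source of the normal laws for ordinary matchings \cite{Godsil,Kahn}.

\medskip\noindent
\textbf{Capacitated House Allocation problem, with or without ties}
Suppose that all capacities are at most $c$. Non-real zeros appear as soon as $c=2$. In Section~\ref{sec:CHA} we prove that $P_{I,S}(t)\ne0$ whenever $t\neq0$ and $|\arg t|<2\varepsilon/\sqrt c$, where $\varepsilon>0$ is an absolute constant. A theorem of Michelen and Sahasrabudhe \cite{MS} then gives $\dist(X_S)=O(\sqrt c/\sigma)$ when $X_S$ has standard deviation $\sigma>0$. So the size is nearly normal once its variance is much larger than the largest capacity. The angle and the error bound are optimal up to constant factors, even for strict lists of length at most two.

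\medskip\noindent
\textbf{Degree-constrained subgraphs}
The zero-free sector comes from Theorem~\ref{thm:sector}. That theorem applies to every loopless graph and all log-concave degree weights supported in $\{0,\dots,c\}$, so it also covers $b$-matchings with $b\le c$.

The closest earlier result is due to Wagner \cite{Wagner}, who extended work of Ruelle \cite{Ruelle}; see \cite{LPRS} for normal laws derived from such results. For the constraint ``at most $c$ of $d$ edges'', Wagner's sector theorem needs the zeros of $\sum_{k\le c}\binom dk t^k$ to lie in the left half-plane. This fails for $c\ge5$ and large $d$, as it does for the partial sums of the exponential series. For log-concave weights that allow degree zero, Shao and Shi \cite{SS} obtain zero-free regions in the edge activities whose width depends on the maximum degree. For the same class, Chen, Chen and Zhang \cite{CCZ} bound spectral independence without reference to the maximum degree.

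Our sector, which is in the vertex activities, depends on $c$ alone. We also allow prescribed degrees, which popular matchings require. The three-way case split in our induction is taken from the recursive coupling of Chen and Gu \cite{CG}. What we add is a complex version of that step which loses no angle, and a continuity argument which reaches the scale $1/\sqrt c$.

\medskip\noindent
\textbf{Remark:}
To find a popular matching, one may replace a house of capacity $c$ by $c$ tied copies. It is pointed out in \cite{ACJ} that this distorts counts, and left open whether some useful map between the two settings exists. Theorem~\ref{thm:sim} rules out one natural kind. A constant-to-one simulation that preserves which agents are unmatched cannot in general reduce the capacities to one, or by more than a constant factor, even if it uses ties and has unbounded size.

\section{Counting by Size in House Allocation with Ties}
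\label{sec:HAT}

We first recall the structure of popular matchings in HAT. Let $f(a)$ be the set of first choices of agent $a$. Let $G_1=(\A\cup\H^+,E_1)$ be the graph of first-choice edges, and fix a maximum matching of $G_1$. A vertex is \textit{even} (\textit{odd}) if an alternating path of even (odd) length leads to it from an unmatched vertex, and is \textit{unreachable} otherwise.

By the Gallai--Edmonds decomposition (see \cite{AIKM}), these three classes are disjoint and do not depend on the matching chosen. Moreover, the maximum matchings of $G_1$ are exactly the matchings that cover all odd and unreachable vertices using only odd--even and unreachable--unreachable edges. Let $s(a)$ be the set of even houses that $a$ ranks highest.

\begin{lemma}[\cite{AIKM}]
\label{lem:aikm}
In HAT, a matching $M$ is popular if and only if $M\cap E_1$ is a maximum matching of $G_1$ and every agent $a$ is placed in $f(a)\cup s(a)$.
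\end{lemma}

We restate this in terms of degrees. The restatement also holds with capacities; compare \cite{MSng}.

\begin{lemma}
\label{lem:degrees}
For every instance, with ties and capacities allowed, there are a bipartite graph $\Gamma$ on $\A\cup\H^+$ and a set $\H^*\subseteq\H$ with the following property. The popular matchings are exactly the edge sets of $\Gamma$ that have degree $1$ at each agent, degree $c(h)$ at each $h\in\H^*$, and degree at most $c(h)$ at every other house $h$.
\end{lemma}

\begin{proof}
Suppose first that all capacities are one. Let $\H^*$ consist of the odd and unreachable houses. Let $\Gamma$ contain the odd--even and unreachable--unreachable edges of $G_1$, and the pairs $(a,h)$ with $a$ even and $h\in s(a)$. Edges of the last kind join two even vertices. So a matching of $\Gamma$ covering $\A$ meets $E_1$ in a maximum matching of $G_1$ exactly when it covers $\H^*$. By Lemma~\ref{lem:aikm}, such matchings are popular, and every popular matching is of this form.

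In general, replace each house $h$ by $c(h)$ tied copies. Every matching lifts to the new instance, every matching of the new instance is a lift, and lifting changes no vote. Hence a matching is popular exactly when its lifts are. Permuting the copies of a house preserves the graph and the set defined above. Merging the copies therefore gives the required $\Gamma$ and $\H^*$. \qed
\end{proof}

A \textit{system} is a finite loopless graph $(V,E)$, possibly with parallel edges, with a weight $\lambda_e>0$ on each edge and a \textit{signature} $w_v:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ at each vertex. Its \textit{partition function} is
\[
Z(z)=\sum_{F\subseteq E}\ \prod_{e\in F}\lambda_e\prod_{v\in V}w_v(\deg_Fv)\,z_v^{\deg_Fv}.
\]

\begin{lemma}[\cite{HL}]
\label{lem:HL}
If every signature is the indicator of $\{0,1\}$, then $Z(z)\ne0$ whenever $\Re z_v>0$ for all $v$.
\end{lemma}

We also use Hurwitz's theorem: on a connected open subset of $\mathbb C^n$, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

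\begin{theorem}
\label{thm:ties}
If $I$ is an HAT instance and $S\subseteq\H^+$, then all zeros of $P_{I,S}$ are real.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:HL} to $\Gamma$ with unit edge weights. For each $v\in\A\cup\H^*$, replace $z_v$ by $Lz_v$ and divide the polynomial by $L$. As $L\to\infty$ we obtain the nonzero polynomial
\[
\sum_{M\text{ popular}}\ \prod_{a\in\A}z_az_{M(a)}.
\]
By Hurwitz's theorem it does not vanish when all variables have positive real part. Given $t\notin(-\infty,0]$, take the principal square root and substitute
\begin{equation}
\label{eq:subst}
z_a=1\ \ (a\in\A),\qquad z_h=t^{1/2}\ \ (h\in S),\qquad z_h=t^{-1/2}\ \ (h\notin S).
\end{equation}
The resulting value is $t^{-|\A|/2}P_{I,S}(t)$, which is therefore nonzero. \qed
\end{proof}

\section{Counting by Size in Capacitated House Allocation}
\label{sec:CHA}

With capacities, Lemma~\ref{lem:degrees} produces the constraint ``degree at most $c(h)$'', and we need a replacement for Lemma~\ref{lem:HL}. Fix an integer $c\ge1$. A signature $w$ is \textit{$c$-admissible} if its support is a nonempty interval contained in $\{0,\dots,c\}$ and $w(k)^2\ge w(k-1)w(k+1)$ for all $k\ge1$.

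\subsection{A Zero-Free Sector}

\begin{theorem}
\label{thm:sector}
There is an absolute constant $\varepsilon>0$ with the following property. If all signatures of a system are $c$-admissible and $Z$ is not the zero polynomial, then $Z(z)\ne0$ whenever $z_v\ne0$ and $|\arg z_v|<\varepsilon/\sqrt c$ for all $v$.
\end{theorem}

The proof is an induction on the number of edges, and takes three lemmas. We use the following terminology.
\begin{itemize}
\item $\Sigma_\alpha=\{z\ne0:|\arg z|\le\alpha\}$. For $\alpha<\pi/2$ this set is closed under addition and inversion.
\item A system is \textit{grounded} if its signatures are $c$-admissible and $w_v(0)>0$ for all $v$. We then write $\{0,\dots,c_v\}$ for the support of $w_v$.
\item $Z^v$ is obtained from $Z$ by replacing each factor $w_v(k)z_v^k$ by $w_v(k+1)z_v^{k+1}$. Repeated shifts are written $Z^{uv}$, $Z^{uvv}$.
\end{itemize}
In a grounded system, $Z^v=0$ if $c_v=0$. If $c_v\ge1$, then $Z^v$ is $z_v$ times the partition function of another grounded system on the same graph.

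We will choose $\varepsilon\le1/10$ at the end. Our induction statement is the following.
\begin{quote}
$(\ast_n)$\quad For every grounded system with at most $n$ edges, every $0<\alpha<\varepsilon/\sqrt c$ and every $z\in\Sigma_\alpha^V$, we have $Z\ne0$, and $Z^v/Z\in\Sigma_{2\alpha}$ for all $v$ with $c_v\ge1$.
\end{quote}

\subsubsection*{Expanding along an edge}
For a vertex $v$ with $c_v\ge1$, define
\[
K_0=\frac{z_v}{Z}\frac{\partial Z}{\partial z_v},\qquad
K_1=\frac{z_v}{Z^v}\frac{\partial Z^v}{\partial z_v}-1 .
\]
For positive $z$, these are the expected degrees of $v$ before and after the shift.

\begin{lemma}
\label{lem:edge}
Assume $(\ast_{n-1})$. Take a grounded system with $n$ edges and $0<\alpha<\varepsilon/\sqrt c$. Then $Z\neq0$ on $\Sigma_\alpha^V$. If $c_v\ge1$, the following also hold on $\Sigma_\alpha^V$.
\begin{enumerate}
\item[(a)] $Z^v\ne0$.
\item[(b)] Each of $K_0,K_1$ either vanishes identically or takes all its values in $\Sigma_{4\alpha}$.
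\item[(c)] At any point where $\Re(K_0-K_1)\ge0$, we have $Z^v/Z\in\Sigma_{2\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an edge $e=uv$ \textit{usable} if $c_u,c_v\ge1$. Other edges occur in no nonzero term. If no edge is usable, then $Z=\prod_vw_v(0)>0$. For a usable edge $e=uv$, let $Z_e$ be the partition function with $e$ deleted, and put
\[
A=Z_e,\qquad B=\lambda_eZ_e^{uv},\qquad C=Z_e^v,\qquad D=\lambda_eZ_e^{uvv}.
\]
Then $Z=A+B$ and $Z^v=C+D$. By $(\ast_{n-1})$, the numbers $A,B,C$ are nonzero and
\begin{equation}
\label{eq:three}
C/A,\ \ C/B,\ \ D/B\ \in\ \Sigma_{2\alpha},
\end{equation}
except that $D=0$ when $c_v=1$. Thus $B/A\in\Sigma_{4\alpha}$, and $Z\ne0$. Applying this to the system shifted at $v$ gives (a).

If no usable edge meets $v$, then $K_0=K_1=0$ and $Z^v/Z=z_vw_v(1)/w_v(0)$, so (b) and (c) hold. Otherwise, for each usable edge $e$ at $v$ put
\[
q_e=\frac{B}{A+B},\qquad p_e=\frac{D}{C+D}.
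\]
Counting the degree of $v$ one edge at a time gives $K_0=\sum_eq_e$ and $K_1=\sum_ep_e$. Since $B/A\in\Sigma_{4\alpha}$, both $q_e$ and $1-q_e$ lie in $\Sigma_{4\alpha}$. If $c_v=1$, all $p_e$ vanish. If $c_v\ge2$, then $D/C\in\Sigma_{4\alpha}$, so $p_e\in\Sigma_{4\alpha}$. This proves (b).

For (c), note that
\[
R:=\frac{Z^v}{Z}=\frac CA\cdot\frac{1+D/C}{1+B/A}\in\Sigma_{10\alpha}.
\]
Suppose that $R\notin\Sigma_{2\alpha}$. After conjugating $z$ if necessary, $2\alpha<\arg R\le10\alpha$. Fix a usable edge $e$ at $v$ and write $p=p_e$, $q=q_e$. Dividing the three ratios in \eqref{eq:three} by $R$ gives $(1-p)/(1-q)$, $(1-p)/q$ and $p/q$. Since $12\alpha<\pi$, we obtain
\[
\Im\frac{1-p}{1-q}<0,\qquad \Im\frac{1-p}{q}<0,\qquad \Im\frac pq\le0 .
\]
Adding the last two inequalities gives $\Im(1/q)<0$. Hence $\Im q>0$, and we can write $p-q=\beta q+\beta'(1-q)$ with $\beta,\beta'$ real. Divide this identity by $q$ and by $1-q$, and take imaginary parts:
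\[
\beta'\,\Im\frac1q=\Im\frac pq\le0,\qquad
\beta\,\frac{\Im q}{|1-q|^2}=-\Im\frac{1-p}{1-q}>0 .
\]
So $\beta'\ge0$ and $\beta>0$. As $q$ and $1-q$ have positive real part, so does $p-q$. This holds for every usable edge at $v$, and summing gives $\Re(K_0-K_1)<0$. \qed
\end{proof}

\subsubsection*{Expanding at a vertex}
Fix $v$ with $c_v\ge1$ in a grounded system. For $0\le k\le c_v$, let
\[
Y_k=\sum_{F:\,\deg_Fv=k}\ \prod_{e\in F}\lambda_e\prod_{u\ne v}w_u(\deg_Fu)\,z_u^{\deg_Fu}.
\]
Removing an edge from $F$ keeps a positive coefficient positive. So the indices $k$ for which $Y_k$ is not the zero polynomial form an interval $\{0,\dots,d\}$.

\begin{lemma}
\label{lem:coeff}
Under the assumptions of Lemma~\ref{lem:edge}, suppose that $z_u\in\Sigma_\alpha$ for all $u\ne v$. Then $Y_0,\dots,Y_d$ are nonzero, and $Y_{k+1}/Y_k\in\Sigma_{2\alpha}$ for $0\le k<d$.
\end{lemma}

\begin{proof}
Replace $w_v$ by the indicator of $\{0,\dots,k\}$ and take $z_v=L>0$. By Lemma~\ref{lem:edge}, the polynomial $L^{-k}\sum_{j\le k}Y_jL^j$ has no zero on the open set where all $z_u\ne0$ and $|\arg z_u|<\varepsilon/\sqrt c$. Let $L\to\infty$. By Hurwitz's theorem, $Y_k$ has no zero there when $k\le d$.

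Now let $k<d$, and use the indicator of $\{0,\dots,k+1\}$ instead. As $L\to\infty$,
\[
K_0\to k+1,\qquad K_1\to k,\qquad Z^v/Z\to Y_k/Y_{k+1}.
\]
Lemma~\ref{lem:edge}(c) applies for all large $L$, so $Y_k/Y_{k+1}\in\Sigma_{2\alpha}$. \qed
\end{proof}

\subsubsection*{A problem in one variable}
The arguments of $Y_0,\dots,Y_d$ may drift by $2\alpha c$ in total, which is large when $\alpha$ has order $1/\sqrt c$. We will show that only about $\sqrt c$ consecutive terms matter at a time. We first isolate the information obtained so far.

Let $w$ be a $c$-admissible signature with $w(0),w(1)>0$. Let $Y=(Y_0,\dots,Y_d)$ be any sequence of nonzero complex numbers, where $w(d)>0$. For $j\in\{0,1\}$ define
\[
Q_j(\zeta)=\sum_{k=0}^dw(k+j)Y_ke^{k\zeta},\qquad K_j=\frac{Q_j'}{Q_j},\qquad R=\frac{e^\zeta Q_1}{Q_0}.
\]
Call $Y$ \textit{$\alpha$-coherent} if it has the following properties.
\begin{enumerate}
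\item[$\rhd$] \textit{Property 1:} $Y_{k+1}/Y_k\in\Sigma_{2\alpha}$ for $0\le k<d$.
\item[$\rhd$] \textit{Property 2:} On the strip $|\Im\zeta|\le\alpha$, neither $Q_j$ has a zero, and each $K_j$ either vanishes identically or takes all its values in $\Sigma_{4\alpha}$.
\item[$\rhd$] \textit{Property 3:} At each point of this strip where $\Re(K_0-K_1)\ge0$, we have $R\in\Sigma_{2\alpha}$.
\end{enumerate}
In a system with $w_v=w$ and $z_v=e^\zeta$, we have $Z=Q_0$ and $Z^v=e^\zeta Q_1$, and the two definitions of $K_j$ agree. So Lemmas~\ref{lem:edge} and~\ref{lem:coeff} say that the sequence arising at $v$ is $\alpha$-coherent.

For real $x$, let $\mu_{j,x}$ be the probability distribution on $\{0,\dots,d\}$ proportional to $w(k+j)|Y_k|e^{kx}$. Denote its mean by $m_j(x)$ and its variance by $\sigma_j^2(x)$, and put $\Delta(x)=m_0(x)-m_1(x)$. By log-concavity, $w(k+1)/w(k)$ is nonincreasing on $\{0,\dots,d\}$. Therefore $\mu_{0,x}$ stochastically dominates $\mu_{1,x}$, and $\Delta(x)\ge0$. The \textit{spread} of $Y$ is
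\[
\sup_{x\in\mathbb R}\ \max\bigl\{\sigma_0^2(x)/c,\ \ \sigma_1^2(x)/c,\ \ \Delta(x)\bigr\}.
\]
It is always at most $c$. The next lemma shows that, for small enough $\alpha$, a bound on the spread improves itself.

\begin{lemma}
\label{lem:boot}
For every $T\ge1$ there is $\eta_0(T)\in(0,1/10]$, depending only on $T$, with the following property. Let $Y$ be $\alpha$-coherent with spread at most $T$, where $0<\alpha\sqrt c\le\eta_0(T)$. Then
\begin{enumerate}
\item[(i)] $R\in\Sigma_{2\alpha}$ throughout the strip $|\Im\zeta|\le\alpha$, and
\item[(ii)] the spread of $Y$ is at most $5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\alpha\sqrt c$. Constants in $O(\cdot)$ depend only on $T$, and we take $\eta$ small in terms of $T$. Fix $\zeta=x+iy$ with $|y|\le\alpha$. Write $\Ex_j$ for expectation under $\mu_{j,x}$, and put $\xi(k)=k-m_0(x)$ and $\Delta=\Delta(x)$. Then $\Ex_0\xi=0$ and $\Ex_1\xi=-\Delta=O(1)$.

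\smallskip\noindent\textit{Step 1: real estimates.}
Let $L_j(\theta)=\Ex_je^{\theta\xi}$. We have
\[
(\log L_j)'(\theta)=m_j(x+\theta)-m_0(x),\qquad (\log L_j)''(\theta)=\sigma_j^2(x+\theta)\le Tc .
\]
For $\theta=\pm c^{-1/2}$ this gives $L_j(\theta)\le e^{3T/2}$. Hence $\Ex_je^{|\xi|/\sqrt c}=O(1)$, and
\begin{equation}
\label{eq:mom}
\Ex_j|\xi|^r=O(c^{r/2})\qquad(r=1,2,3).
\end{equation}
For the same two values of $\theta$,
\[
|\log L_0(\theta)-\log L_1(\theta)|=\Bigl|\int_0^\theta\Delta(x+u)\,du\Bigr|\le T|\theta| ,
\]
and so $L_0(\theta)-L_1(\theta)=O(|\theta|)$.

Put $b_k=\mu_{1,x}(\{0,\dots,k\})-\mu_{0,x}(\{0,\dots,k\})$, which is nonnegative by stochastic domination. For any function $g$, summation by parts gives
\begin{equation}
\label{eq:parts}
\Ex_0g-\Ex_1g=\sum_{k<d}b_k\bigl(g(k+1)-g(k)\bigr).
\end{equation}
Taking $g=\xi$ shows that $\sum_kb_k=\Delta$. Taking $g=e^{\theta\xi}$ with $\theta=\pm c^{-1/2}$ shows that
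\[
\sum_kb_ke^{\theta\xi(k)}=\frac{L_0(\theta)-L_1(\theta)}{e^\theta-1}=O(1).
\]
Consequently,
\begin{equation}
\label{eq:b}
\sum_kb_k\bigl(1+|\xi(k)|\bigr)=O(\sqrt c).
\end{equation}

\noindent\textit{Step 2: restoring the phases.}
By Property 1, we can choose arguments $\omega(k)$ of the numbers $Y_ke^{iky}$ with $|\omega(k+1)-\omega(k)|\le3\alpha$. Subtract a constant from $\omega$ so that its piecewise linear interpolation vanishes at $m_0(x)$. Then $|\omega(k)|\le3\alpha|\xi(k)|$. For $r=0,1,2$, estimate \eqref{eq:mom} gives
\begin{equation}
\label{eq:U}
U_{j,r}:=\Ex_j\bigl[\xi^re^{i\omega}\bigr]=\Ex_j\xi^r+O(\eta c^{r/2}).
\end{equation}
In particular $U_{j,0}=1+O(\eta)$. At the point $\zeta$, the ratio $Q_1/Q_0$ is a positive multiple of $U_{1,0}/U_{0,0}$. Also, by \eqref{eq:mom} and \eqref{eq:U},
\begin{align}
K_j&=m_0(x)+\frac{U_{j,1}}{U_{j,0}}=m_j(x)+O(\eta\sqrt c),\label{eq:K}\\
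K_j'&=\frac{U_{j,2}}{U_{j,0}}-\Bigl(\frac{U_{j,1}}{U_{j,0}}\Bigr)^2=\sigma_j^2(x)+O(\eta c).\label{eq:Kprime}
\end{align}

We need a finer estimate for $K_0-K_1$. The increments of $e^{i\omega}$ have modulus at most $3\alpha$. The increment of $\xi e^{i\omega}$ at $k$ is
\[
e^{i\omega(k+1)}+\xi(k)\bigl(e^{i\omega(k+1)}-e^{i\omega(k)}\bigr)=1+O\bigl(\alpha(1+|\xi(k)|)\bigr).
\]
Thus \eqref{eq:parts} and \eqref{eq:b} give
\begin{equation}
\label{eq:diffU}
|U_{0,0}-U_{1,0}|\le3\alpha\Delta,\qquad U_{0,1}-U_{1,1}=\Delta+O(\eta).
\end{equation}
Since $U_{1,1}=O(\sqrt c)$, we conclude that
\begin{equation}
\label{eq:diffK}
K_0-K_1=\frac{U_{0,1}-U_{1,1}}{U_{0,0}}+\frac{U_{1,1}(U_{1,0}-U_{0,0})}{U_{0,0}U_{1,0}}=\Delta+O(\eta).
\end{equation}

\noindent\textit{Step 3: proof of (i).}
If $\Delta\ge1/4$, then \eqref{eq:diffK} has positive real part for small $\eta$, and Property 3 gives $R\in\Sigma_{2\alpha}$. If $\Delta<1/4$, then for small $\eta$ the first bound in \eqref{eq:diffU} gives
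\[
|U_{1,0}/U_{0,0}-1|\le0.9\,\alpha\le\sin\alpha .
\]
So $Q_1/Q_0\in\Sigma_\alpha$. As $e^\zeta\in\Sigma_\alpha$, we again have $R\in\Sigma_{2\alpha}$.

\smallskip\noindent\textit{Step 4: proof of (ii).}
We use the Schwarz--Pick lemma for strips: if $g$ is holomorphic on $|\Im\zeta|<\alpha$ and $|\Im g|\le\beta$ there, then $|g'(x)|\le\beta/\alpha$ for every real $x$.

By (i), this applies to $g=\log R$ with $\beta=2\alpha$. Since $g'=1+K_1-K_0$, we get $|K_0(x)-K_1(x)|\le3$. Then \eqref{eq:diffK} gives $\Delta(x)\le3+O(\eta)$.

By Property 2, it also applies to $g=\log K_j$ with $\beta=4\alpha$, unless $K_j$ vanishes identically. In either case $|K_j'(x)|\le4|K_j(x)|$. Since $0\le m_j(x)\le c$, estimates \eqref{eq:K} and \eqref{eq:Kprime} give $\sigma_j^2(x)\le(4+O(\eta))c$. These bounds are uniform in $x$, so the spread is at most $5$ for small $\eta$. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:sector}.}
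Take $\varepsilon=\eta_0(6)$. Statement $(\ast_0)$ holds because, without edges, $Z=\prod_vw_v(0)$ and $Z^v/Z=z_vw_v(1)/w_v(0)$.

Assume $(\ast_{n-1})$. Take a grounded system with $n$ edges, $0<\alpha<\varepsilon/\sqrt c$ and $z\in\Sigma_\alpha^V$. Lemma~\ref{lem:edge} gives $Z\ne0$. Fix $v$ with $c_v\ge1$. For $0<\tau\le1$, let $Y(\tau)$ be the sequence $(Y_0,\dots,Y_d)$ evaluated at the activities $|z_u|e^{i\tau\arg z_u}$, $u\neq v$. By Lemmas~\ref{lem:edge} and~\ref{lem:coeff}, it is $\tau\alpha$-coherent. Let $T(\tau)$ be its spread. We make three observations.
\begin{itemize}
\item $T(\tau)$ is continuous. Indeed, each $|Y_k(\tau)|$ is positive and continuous. If these moduli change by factors in $[\rho^{-1},\rho]$, then every probability $\mu_{j,x}(k)$ changes by a factor in $[\rho^{-2},\rho^2]$, uniformly in $x$.
\item $T(\tau)\le5$ for all small $\tau$. The spread never exceeds $c$, so Lemma~\ref{lem:boot}(ii) applies with $T=c$ once $\tau\alpha\sqrt c\le\eta_0(c)$.
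\item $T(\tau)$ never lies in $(5,6]$. This is Lemma~\ref{lem:boot}(ii) with $T=6$.
\end{itemize}
Hence $T(1)\le5$. Lemma~\ref{lem:boot}(i) with $T=6$ now gives $Z^v/Z\in\Sigma_{2\alpha}$. This proves $(\ast_n)$, and so the theorem holds for grounded systems.

Finally, suppose that the support of some signature $w$ starts at $\ell>0$. Set $w(k)=w(\ell)\rho^{\ell-k}$ for $k<\ell$. For small $\rho>0$ this is still $c$-admissible. Doing so at every such vertex gives a grounded system. Let $\rho\to0$ and apply Hurwitz's theorem. \qed

\subsection{The Normal Law}

We combine Theorem~\ref{thm:sector} with the following result of Michelen and Sahasrabudhe.

\begin{lemma}[{\cite[Theorem 1.4]{MS}}]
\label{lem:MS}
Let $X$ take finitely many nonnegative integer values and have standard deviation $\sigma>0$. If every nonzero root of $\Ex\,t^X$ satisfies $|\arg t|\ge\delta>0$, then $\dist(X)=O(1/(\delta\sigma))$, with an absolute implied constant.
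\end{lemma}

Roots at the origin are harmless here, since subtracting the minimum of $X$ removes them.

\begin{theorem}
\label{thm:main}
Let $I$ be an instance, possibly with ties, that has a popular matching and whose capacities are at most $c$. Let $S\subseteq\H^+$. Then
\begin{enumerate}
\item[(i)] $P_{I,S}(t)\ne0$ whenever $t\ne0$ and $|\arg t|<2\varepsilon/\sqrt c$, and
\item[(ii)] if $X_S$ has standard deviation $\sigma>0$, then $\dist(X_S)\le C_0\sqrt c/\sigma$, where $C_0$ is an absolute constant.
\end{enumerate}
It is enough that the houses outside the set $\H^*$ of Lemma~\ref{lem:degrees} have capacity at most $c$.
\end{theorem}

\begin{proof}
In $\Gamma$, split each $h\in\H^*$ into $c(h)$ copies with the same neighbours. Give these copies and all agents the indicator of $\{1\}$ as signature. Give every other house $h$ the indicator of $\{0,\dots,c(h)\}$, and use unit edge weights. All these signatures are $c$-admissible.

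By Lemma~\ref{lem:degrees}, the edge sets of nonzero weight correspond to popular matchings, and each popular matching arises exactly $\prod_{h\in\H^*}c(h)!$ times. Substitute \eqref{eq:subst}, giving the copies of a house the activity of that house. The partition function becomes a positive multiple of $t^{-|\A|/2}P_{I,S}(t)$. So (i) follows from Theorem~\ref{thm:sector}, and (ii) from Lemma~\ref{lem:MS}. \qed
\end{proof}

Both conclusions also hold for the size of a uniformly random $b$-matching in any loopless graph, when all degree bounds are at most $c$. For this, put $z_v=t^{1/2}$ at every vertex in Theorem~\ref{thm:sector}.

\subsection{Tightness and Limits of Simulation}

Define an instance $I_c$ as follows. It has houses $h_1,\dots,h_{2c}$ of capacity one and a house $g$ of capacity $c$. For each $1\le i\le2c$ there are two agents. Agent $a_i$ lists only $h_i$, and agent $a_i'$ lists $h_i$ first and $g$ second.

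In the construction of Lemma~\ref{lem:degrees}, the houses $h_i$ are odd and all other vertices are even. So a popular matching makes one of two choices for each $i$. Either $a_i$ gets $h_i$ and $a_i'$ gets $g$, or $a_i'$ gets $h_i$ and $a_i$ is unmatched. The only restriction is that the first choice is made at most $c$ times. Therefore
\begin{equation}
\label{eq:example}
P_{I_c,\H}(t)=t^{2c}\sum_{k=0}^c\binom{2c}{k}t^k .
\end{equation}

\begin{theorem}
\label{thm:tight}
There is an absolute constant $\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $c\ge1$, the size $X$ of a random popular matching of $I_c$ has standard deviation at least $\kappa\sqrt c$, and $\dist(X)\ge\kappa$.
\item[(ii)] $P_{I_c,\H}$ has a nonzero root with $|\arg t|=O(1/\sqrt c)$.
\item[(iii)] Let $r$ be sufficiently large, and $c$ sufficiently large in terms of $r$. In the disjoint union of $r$ copies of $I_c$, the size $X$ has standard deviation $\sigma=\Theta(\sqrt{rc})$, and $\dist(X)\ge\kappa\sqrt c/\sigma$.
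\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:example}, $X-2c$ is a $\mathrm{Bin}(2c,1/2)$ variable conditioned to be at most $c$. As $c\to\infty$, the variable $(X-3c)/\sqrt{c/2}$ converges in law to $-|N|$, where $N$ is standard normal. Its moments converge too, by Hoeffding's inequality and because the conditioning event has probability at least $1/2$. Hence $\operatorname{Var}(X)/c$ and $\dist(X)$ have positive limits. Both are positive for each $c$, which proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:MS}.

A matching of a disjoint union is popular exactly when it is popular in each part. So in (iii), for fixed $r$ and $c\to\infty$, the standardized size converges to the standardized sum of $r$ independent copies of $-|N|$. The variable $-|N|$ has a density and a nonzero third central moment. By the Edgeworth expansion \cite[Section XVI.4]{Feller}, that sum is at distance $\Theta(r^{-1/2})$ from the normal law for large $r$. Since $\sqrt c/\sigma=\Theta(r^{-1/2})$, part (iii) follows after decreasing $\kappa$. \qed
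\end{proof}

We now return to the replacement of capacities by ties. Say that an instance $J$ \textit{simulates} $I$ if the agents of $I$ are among those of $J$, and there is a map $\pi$ from the popular matchings of $J$ onto those of $I$ such that
\begin{itemize}
\item all fibres of $\pi$ have the same size, and
\item an agent of $I$ is unmatched in $M$ exactly when she is unmatched in $\pi(M)$.
\end{itemize}
We place no bound on the size of $J$ or on the time needed to construct it, and $J$ may use ties. Replacing houses by tied copies meets the second condition but, in general, not the first.

\begin{theorem}
\label{thm:sim}
There is an absolute constant $\gamma>0$ such that, for every $c\ge2$, each instance that simulates $I_c$ has a house of capacity at least $\max\{2,\gamma c\}$.
\end{theorem}

\begin{proof}
Let $J$ simulate $I_c$ and have largest capacity $c'$. Let $S$ consist of the last-resort houses, in $J$, of the $4c$ agents of $I_c$. Then $X_S$ has the law of $4c-X$, where $X$ is the size of a random popular matching of $I_c$. Theorems~\ref{thm:main}(ii) and~\ref{thm:tight}(i) give
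\[
\kappa\le\dist(X)=\dist(X_S)\le\frac{C_0\sqrt{c'}}{\kappa\sqrt c}.
\]
Hence $c'\ge\gamma c$ with $\gamma=\kappa^4/C_0^2$.

Suppose that $c'=1$. By Theorem~\ref{thm:ties} and \eqref{eq:example}, we can write
\[
\sum_{k=0}^c\binom{2c}kt^k=\prod_{i=1}^c(1+r_it)
\]
with every $r_i$ real. As $c\ge2$, comparing coefficients gives $\sum_ir_i=2c$ and $\sum_ir_i^2=(2c)^2-2\binom{2c}2=2c$. But the Cauchy--Schwarz inequality gives $\sum_ir_i^2\ge(2c)^2/c=4c$, a contradiction. \qed
\end{proof}

\medskip\noindent
\textit{Conclusions:}
The size of a random popular matching is close to normal whenever its variance is much larger than the largest capacity, and this condition cannot be weakened in general. We have not optimized the constants. In particular, we do not know whether simulating $I_c$ always requires a house of capacity at least $c$.

\begin{thebibliography}{99}

\bibitem{AIKM} D.~J. Abraham, R.~W. Irving, T. Kavitha, and K. Mehlhorn. Popular matchings. \textit{SIAM J. Comput.}, 37:1030--1045, 2007.

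\bibitem{ACJ} R. Acharyya, S. Chakraborty, and N. Jha. Counting popular matchings in house allocation problems. arXiv:1312.3552, 2013.

\bibitem{CCZ} X. Chen, Z. Chen, and X. Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835, 2026.

\bibitem{CL} X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

\bibitem{CG} Z. Chen and Y. Gu. Fast sampling of $b$-matchings and $b$-edge covers. In \textit{SODA}, 2024. arXiv:2304.14289.

\bibitem{Feller} W. Feller. \textit{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem{GS} D. Gale and M. Sotomayor. Some remarks on the stable matching problem. \textit{Discrete Appl. Math.}, 11:223--232, 1985.

\bibitem{Godsil} C.~D. Godsil. Matching behaviour is asymptotically normal. \textit{Combinatorica}, 1:369--376, 1981.

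\bibitem{HL} O.~J. Heilmann and E.~H. Lieb. Theory of monomer-dimer systems. \textit{Comm. Math. Phys.}, 25:190--232, 1972.

\bibitem{Kahn} J. Kahn. A normal law for matchings. \textit{Combinatorica}, 20:339--391, 2000.

\bibitem{LPRS} J.~L. Lebowitz, B. Pittel, D. Ruelle, and E.~R. Speer. Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. arXiv:1408.4153, 2014.

\bibitem{MSng} D.~F. Manlove and C.~T.~S. Sng. Popular matchings in the capacitated house allocation problem. In \textit{ESA}, 2006.

\bibitem{MI} E. McDermid and R.~W. Irving. Popular matchings: structure and algorithms. \textit{J. Comb. Optim.}, 22:339--358, 2011.

\bibitem{MS} M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

\bibitem{Nasre} M. Nasre. Popular matchings: structure and cheating strategies. In \textit{STACS}, 2013. arXiv:1301.0902.

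\bibitem{OAI} OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

\bibitem{Ruelle} D. Ruelle. Zeros of graph-counting polynomials. \textit{Comm. Math. Phys.}, 200:43--56, 1999.

\bibitem{SS} S. Shao and K. Shi. Coupling independence implies zero-freeness. arXiv:2610.12456, 2026.

\bibitem{Wagner} D.~G. Wagner. Weighted enumeration of spanning subgraphs with degree constraints. \textit{J. Combin. Theory Ser. B}, 99:347--357, 2009. arXiv:0803.1659.

\end{thebibliography}

\end{document}
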